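# A Short Proof of Correctness and Optimality for Event-DPOR with Corrected Race Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-DPOR, due to Abdulla et al., is a stateless model checking algorithm for event-driven multi-threaded programs. Its main theorem says that it explores every equivalence class of maximal executions, and, for non-branching programs, explores none twice. The algorithm relies on "maximal" reversals of races. We show that correctness fails if this means maximal under inclusion, as it does in the published reversal procedure. We then take it to mean that no further event can be appended, and give a short proof of the theorem from two elementary lemmas. The proof covers all terminating programs under sequential consistency, branching or not, provided that weak initial checks are answered exactly and no pending wakeup sequence is lost. We also give a direct reduction from 3SAT showing that the weak initial check is NP-hard.

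## 1 Introduction

In an event-driven program, threads share memory and post messages to handler threads, each of which runs its messages one at a time. Stateless model checking [8] verifies a terminating program by running it under different schedules. Dynamic partial order reduction (DPOR) [6] saves work by treating two executions as equivalent if they order conflicting accesses alike. A DPOR algorithm is *correct* if it explores every equivalence class of maximal executions, and *optimal* if it explores none twice.

Event-DPOR [1] adapts Optimal-DPOR [2,3] to handlers that take their messages in arbitrary order. The main result of [1] is that it is correct for all programs and optimal for *non-branching* ones, in which messages that share a handler have fixed sequences of accesses. The correctness argument is intricate. It attaches several auxiliary sequences to each previously explored message, builds a racing execution in two separate cases, and follows a wakeup tree insertion with a loop invariant.

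In this paper we give a proof that needs none of these steps. Given an execution that the algorithm supposedly misses, we choose the explored execution that comes closest to it. Reversing one race produces a still closer execution, and the insertion of that reversal has nowhere to stop.

The theorem needs one correction. Sect. 5.2 of [1] specifies race reversal through maximal happens-before prefixes, and its Sect. 3.2 and Algorithm 2 take these to be maximal *sets* of events. **With that meaning, the correctness theorem is false.** We instead take all reversals that are maximal as *sequences*, meaning that they cannot be extended. Our results are as follows.

- With non-extendable reversals, Event-DPOR is correct for all terminating programs (Theorem 2).
- With either kind of reversal, it is optimal for all terminating programs (Theorem 3).
- With inclusion-maximal reversals, it can miss a reachable state of a program with one normal thread and two messages (Proposition 1).
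- The weak initial check is NP-hard, even for straight-line programs with at most three messages per handler (Theorem 1).

The first three results take the weak initial check to be the exact predicate written in the pseudocode of [1], as the proofs in [1] do. They also use the bookkeeping conventions of Appendix A.1, which settle points where that pseudocode cannot be read literally. No result of [1] is used.

## 2 Related Work

DPOR is due to Flanagan and Godefroid [6]. Abdulla, Aronis, Jonsson and Sagonas [2,3] introduced weak initials and wakeup trees. Three ingredients of our proof come from their work and from [1]: induction on the order in which calls return, attention to a longest matched prefix of a missing execution, and the invariant that a wakeup sequence is incompatible with earlier branches. The view of the exploration as one growing tree appears in [1] and in the work of Jonsson, Lång and Sagonas [10]. We add a second extremal choice, which minimizes the past of the first unmatched event, and we locate the end of an insertion from the tree order alone.

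Jensen et al. [9] and Maiya et al. [11] gave earlier reductions for event-driven programs, without optimality. The later algorithm POP [4] is optimal in polynomial space, but treats programs without handlers. We know of no other proof for Event-DPOR, nor of an earlier counterexample.

The hardness proof in [1] modifies a reduction from a consistency problem of Gibbons and Korach [7]. Abdulla et al. [5] prove hardness of consistency for FIFO mailboxes and boundedly many handlers. Our reduction shares with theirs the encoding of a truth value by the order of two messages, and of a falsified clause by a cycle.

## 3 Main Concepts and Challenges

### 3.1 Two Meanings of Maximality

Consider the following program. It has a normal thread $s$ and a handler $h$, and both variables are initially 0.

```
s:  post(p,h); post(q,h); x = 1
p:  [ a = x; if a == 1 then y = 1 ]
q:  [ b = y ]
```

Let $E_0$ be the execution of $s$ through its two posts, and let $s_1$ be its write. Let $p_0$ and $q_0$ be the local events that start the messages, $p_1$ and $q_1$ their reads, and $p_2$ the write to `y`. We count the test on `a` as part of $p_1$.

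The execution $F_1=E_0.p_0.p_1.q_0.q_1.s_1$ has one race, between $p_1$ and $s_1$. Two ways of reversing it are

$$V_0=E_0.p_0.s_1\qquad\text{and}\qquad V_1=E_0.q_0.q_1.p_0.s_1 .$$

Since $V_1$ contains all events of $V_0$, it seems to make $V_0$ unnecessary. However, $V_0$ commits the handler to running $p$ first, whereas $V_1$ runs $q$ first. Only $V_0$ can lead to `b` reading 1. Keeping every reversal that cannot be extended retains $V_0$, because $q$ cannot start while $p$ is running.

### 3.2 The Idea of the Proof

We measure how close an explored execution $F$ is to a target $W$ by two quantities. The first is the length of the longest prefix $X$ of $W$ that $F$ contains. The second is the number of events that happen before the next event $e'$ of $W$ in $F$. A suitable race reversal keeps $X$ and strictly shrinks the past of $e'$. If $F$ was already closest, the part of the tree explored so far cannot account for this reversal.

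## 4 Computation Model

### 4.1 Programs

We use the model of [1]. Finitely many normal threads and handlers run under sequential consistency. A handler repeatedly picks any message posted to it and runs it to completion, interleaved with other threads. We use the word *message* for normal threads as well.

Messages are deterministic and have private registers. A step is local, posts a message, or atomically accesses one shared variable. Read-modify-write accesses are allowed. The first step of a message is local, and a started message never blocks. A posted message is identified by the event that posts it. Programs are terminating, so they have finitely many executions.

### 4.2 Events, Executions, and Equivalence

An *event* $\langle p,i\rangle$ is the $i$-th step of message $p$. An *execution* is a sequence of events that can be performed from the initial state. It is *maximal* if it cannot be extended. We write $dom(E)$ for the events of $E$, a dot for concatenation, and $E\le E'$ if $E$ is a prefix of $E'$. The extension of $E$ by the next event of $p$ is written $E.p$.

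Two events *conflict* if they access the same variable and at least one writes to it.

**Definition 1 (Happens-before).** An event $d$ is a *direct predecessor* of a later event $e$ in $E$ if they belong to the same message, or they conflict, or $d$ posts the message that $e$ starts. The transitive closure of this relation is $\to_E$. The *past* of $e$ is $past_E(e)=\{d : d\to_E e\}$.

**Definition 2 (Equivalence).** $E\simeq E'$ if $dom(E)=dom(E')$ and $\to_E$ equals $\to_{E'}$.

## 5 The Event-DPOR Algorithm

### 5.1 Central Concepts

**Definition 3 (Happens-before Prefix).** $X\sqsubseteq F$ if $dom(X)\subseteq dom(F)$ and each event of $X$ has the same past in $X$ as in $F$.

The relation $\sqsubseteq$ is transitive and includes both $\le$ and $\simeq$.

If $X\sqsubseteq F$, each event of $X$ behaves alike in $X$ and $F$. Indeed, by induction along $X$, it is performed from the same local state. The earlier writes to its variable are exactly those in its past, and happens-before orders them, so it also sees the same value.

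A maximal execution finishes every posted message. Hence, for $X\sqsubseteq F$ with $F$ maximal:

- **(M1)** If $X.e'$ is an execution, then $F$ also performs $e'$, from the same local state.
- **(M2)** If $X$ is maximal, then $X\simeq F$. Otherwise the first event of $F$ outside $X$ would belong to a message that is pending after $X$.

**Definition 4 (Weak Initials).** An execution $N$ *admits* an execution $V$ if $V\sqsubseteq N.w$ for some execution $N.w$. A message $p$ is a *weak initial* of $w$ after $E$, written $p\in WI_{[E]}(w)$, if $E.p$ is an execution that admits $E.w$.

If $N$ admits $V$, then every prefix of $N$ admits every $V'\sqsubseteq V$.

**Theorem 1.** *Deciding whether $p\in WI_{[E]}(w)$ is NP-hard, even for straight-line programs with at most three messages per handler.*

The proof is in Appendix B.

**Definition 5 (Races and Reversals).** Let $F$ be maximal. A *race* of $F$ is a pair $(e,e')$ of conflicting events in different messages such that $e\to_F e'$ and no $d$ satisfies $e\to_F d\to_F e'$. A *reversal* of this race is an execution $G.e'$ with $G\sqsubseteq F$ and $e\notin dom(G)$. The reversal is

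- *non-extendable* if the race has no reversal $G.u.e'$ with $u$ nonempty;
- *inclusion-maximal* if the race has no reversal $G'.e'$ with $dom(G)\subsetneq dom(G')$.

### 5.2 The Algorithm

The explored executions and the wakeup trees together form one ordered tree, whose nodes are executions. Initially it consists of the root $\langle\rangle$. New children are always added on the right.

A node $N$ is *left of* $N'$, and $N'$ is *right of* $N$, if they have prefixes $D.p$ and $D.q$, respectively, with $D.p$ an older sibling of $D.q$. For any two nodes, either one is a prefix of the other or one is left of the other. A *tip* is a node that is or once was a leaf.

The algorithm calls $Explore(\langle\rangle)$.

> **Explore($E$)**
>
> 1. If $E$ is maximal, resume the insertions parked at prefixes of $E$. Then call $Insert(V,E)$ for each race $(e,e')$ of $E$ and each $V\in ReverseRace(E,e,e')$, and return.
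> 2. If $E$ has no child, add a child $E.p$ for an arbitrary enabled $p$.
> 3. While $E$ has an unvisited child, call $Explore$ on the leftmost one.

> **ReverseRace($F,e,e'$)**
>
> Return the non-extendable reversals of $(e,e')$, up to equivalence.

> **Insert($V,F$)**
>
> Start at $N=\langle\rangle$ and repeat:
>
> 1. Stop if **(S1)** $N$ is left of $F$. Optionally, stop if **(S2)** $N$ is a tip right of $F$, or if **(S3)** $dom(N)$ is not a proper subset of $dom(V)$.
> 2. Test the children of $N$ from left to right. Move to the first that admits $V$, and go to step 1.
> 3. If there is none, choose an execution $N.w$ with $V\sqsubseteq N.w$, add it as a branch, and stop at $N.w$.

In step 3, $w$ exists because $N$ admits $V$. It cannot begin with an existing child, since that child would admit $V$.

The test of an unvisited child may be postponed. The insertion is then *parked* at that child, and continues from the same point when the first maximal execution through the child is reached. Our proofs hold for every policy of parking and of optional stopping.

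Call a node *finished* once its call to $Explore$ has returned. No child is ever added to a finished node. When an insertion begins, the finished nodes are those left of $F$, where (S1) applies. When it resumes at a child, neither the parent, nor that child, nor its younger siblings, nor any descendant of these children is finished. As the tree is finite, the algorithm terminates, visits every node, and completes every insertion.

## 6 Correctness and Optimality

The following statements concern the algorithm of Sect. 5.2, with exact tests, on any program of Sect. 4.1. They are proved in Appendix C.

**Theorem 2 (Correctness).** *With non-extendable reversals, Event-DPOR explores, for every maximal execution $W$, an execution equivalent to $W$.*

**Theorem 3 (Optimality).** *Whichever reversals $ReverseRace$ returns, Event-DPOR explores no two equivalent maximal executions.*

**Proposition 1.** *If $ReverseRace$ returns only the inclusion-maximal reversals, then some run of Event-DPOR on the program of Sect. 3.1 explores no execution in which `b` reads 1.*

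In [1], optimality is restricted to non-branching programs so that the tests can be answered exactly from recorded accesses. Appendix A.2 proves that such records suffice for these programs.

## 7 Concluding Remarks

The correction has a cost. If $q$ in Sect. 3.1 is replaced by $k$ messages that read `y`, the race has $2^k$ inequivalent non-extendable reversals, but only one inclusion-maximal reversal. By Theorem 3 this causes no redundant execution, but it does cause more insertions.

We leave open whether a smaller family of reversals suffices, and whether inclusion-maximal reversals suffice for non-branching programs. The Nidhugg implementation reverses races differently from the pseudocode [1, Sect. 7], and we make no claim about it.

## References

1. Abdulla, P.A., Atig, M.F., Bønneland, F.M., Das, S., Jonsson, B., Lång, M., Sagonas, K.: Tailoring stateless model checking for event-driven multi-threaded programs. arXiv:2307.15930 (2023)
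2. Abdulla, P.A., Aronis, S., Jonsson, B., Sagonas, K.: Optimal dynamic partial order reduction. POPL (2014)
3. Abdulla, P.A., Aronis, S., Jonsson, B., Sagonas, K.: Source sets: a foundation for optimal dynamic partial order reduction. J. ACM 64(4) (2017)
4. Abdulla, P.A., Atig, M.F., Das, S., Jonsson, B., Sagonas, K.: Parsimonious optimal dynamic partial order reduction. arXiv:2405.11128 (2024)
5. Abdulla, P.A., Atig, M.F., Govind, R., Grahn, S., Thinniyam, R.S.: Checking consistency of event-driven traces. arXiv:2508.07855 (2025)
6. Flanagan, C., Godefroid, P.: Dynamic partial-order reduction for model checking software. POPL (2005)
7. Gibbons, P.B., Korach, E.: Testing shared memories. SIAM J. Comput. 26(4) (1997)
8. Godefroid, P.: Model checking for programming languages using VeriSoft. POPL (1997)
9. Jensen, C.S., Møller, A., Raychev, V., Dimitrov, D., Vechev, M.: Stateless model checking of event-driven applications. OOPSLA (2015)
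10. Jonsson, B., Lång, M., Sagonas, K.: Awaiting for Godot: stateless model checking that avoids executions where nothing happens. arXiv:2208.09259 (2022)
11. Maiya, P., Gupta, R., Kanade, A., Majumdar, R.: Partial order reduction for event-driven multi-threaded programs. TACAS (2016)

## A Details of the Auxiliary Functions

This appendix relates Sect. 5.2 to the pseudocode of [1]. The proofs of Theorems 1–3 do not depend on it.

### A.1 Wakeup Tree Insertion

In the notation of [1], the finished children of $E$ form the domain of $done(E)$, and the remaining subtree is $wut(E)$. A reversal is written there as a pair $\langle E',v\rangle$ with $V=E'.v$ and $E'\le F$.

Every prefix of $E'$ admits $V$. Our descent from the root to $E'$ is therefore the redundancy check at Line 10 of Algorithm 1 of [1], and the rest of the descent corresponds to Algorithms 3 and 4. Rule (S2) covers their returns at a leaf or former leaf. Rule (S3) covers their returns when $v$ is exhausted or lacks the event just matched.

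We adopt three conventions.

1. *Nothing pending is lost.* The tree $wut(E.p)$ is shared with $wut(E)$, and parked sequences persist until resumed. At prefixes of $F$, tests are made at once and the leaf rule is not used. Read literally, Algorithm 1 erases parked sequences at Line 3, and may never resume one that is parked at a prefix of $F$.
2. *Finished children are tested at every level of the descent.* Property P in [1, Appendix C.2] requires this.
3. *A new branch is an execution containing $V$.* This follows the specification in [1, Sect. 5.2]. The residual sequence computed by Algorithm 3 need not be executable.

### A.2 Checking for Redundancy

Whether $N$ admits $V$ is always decidable, since there are finitely many executions. For non-branching programs, recorded accesses are enough.

**Proposition 2.** *For a non-branching program, whether $N$ admits $V$ can be decided from $N$, $V$ (with the actions of their events), and the access sequences of the messages that start in $N$ or $V$ and share their handler.*

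*Proof.* Call these messages *recorded*. A *plan* is a sequence that begins with $N$ and then interleaves the remaining events of $V$ with completions of some recorded messages. A completion lists the accesses that the message has left after its events in $N$ and $V$, followed by an end mark. A plan is *valid* if it respects program order, posting and the serialization of handlers, and gives each event of $V$ its past in $V$. The given data determine the finitely many valid plans.

A valid plan can be run. By induction along it, the events of $V$ behave as in $V$, and recorded messages perform their planned accesses whatever they read. So $N$ admits $V$.

Conversely, let $V\sqsubseteq N.w$. Keep from $w$ the events of $V$ and the completions of the recorded messages that finish in $N.w$. No dropped event is in the past of an event of $V$, and a message left incomplete is the last one kept on its thread. The result is a valid plan. ∎

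## B Proof of the Complexity Result

*Proof of Theorem 1.* Let $\varphi$ be a 3CNF formula. Replace each clause $\ell\vee\ell'\vee\ell''$ by $(\ell\vee\ell'\vee y)\wedge(\bar y\vee\ell''\vee z)$, with a fresh $y$ for each clause and one common fresh $z$. The resulting formula $\psi$ is satisfied by the all-true assignment. It has a satisfying assignment with $z$ false exactly when $\varphi$ is satisfiable.

*The program.* One thread posts all messages. Let $E$ be its execution. Each message has a *first half*, consisting of its start and some writes, and a *second half*, consisting of reads. A *link* $m\leadsto m'$ is a fresh variable that $m$ writes and $m'$ reads.

- Each variable $x$ of $\psi$ has a handler with two messages, $x$ and $\bar x$.
- Each clause $\ell_0\vee\ell_1\vee\ell_2$ has a handler with messages $c_0,c_1,c_2$, and links $\ell_i\leadsto c_i$ and $c_{i+1}\leadsto\bar\ell_i$ for each $i$ modulo 3.

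Call a maximal execution *good* if every link is written before it is read. Say that an execution makes a literal $\ell$ true if it runs $\ell$ before $\bar\ell$.

*A good execution satisfies $\psi$.* Let $c_i$ be the first message on a clause's handler. Then $\ell_i$ starts before $c_i$ ends, $c_i$ ends before $c_{i+1}$ starts, and $c_{i+1}$ starts before $\bar\ell_i$ ends. Since $\ell_i$ and $\bar\ell_i$ share a handler, $\ell_i$ runs first.

*A satisfying assignment yields a good execution.* Rotate the indices in each clause so that $\ell_0$ is true. After $E$, run:

1. the first halves of the true literals, in any order;
2. for each clause, all of $c_0$ and then the first half of $c_2$;
3. the second halves of the true literals, and then the first halves of the false ones;
4. for each clause, the second half of $c_2$ and then all of $c_1$;
5. the second halves of the false literals.

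The link $\ell_0\leadsto c_0$ is written in stage 1 and read in stage 2. The links into $c_1$ and $c_2$ are written by stage 3 and read in stage 4. The links out of $c_0$ and $c_2$ are written in stage 2 and read in stage 3 or 5. The link $c_1\leadsto\bar\ell_0$ is written in stage 4 and read in stage 5.

Let $E.w$ be the good execution obtained from the all-true assignment. It is computable in polynomial time, and its equivalence class consists of the good executions. Thus $\bar z\in WI_{[E]}(w)$ exactly when some good execution starts $\bar z$ immediately after $E$. By the two claims above, this holds exactly when $\psi$ is satisfiable with $z$ false. ∎

## C Proof of Correctness and Optimality

### C.1 Proof of Theorem 2

We need one lemma about executions and one about the tree.

**Lemma 1.** *Let $F$ be a maximal execution.*

*(a) If $X\sqsubseteq F$, and $X.e'$ is an execution with $X.e'\not\sqsubseteq F$, then $X.e'$ is a reversal of some race $(e,e')$ of $F$.*

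*(b) Every reversal $V$ of a race $(e,e')$ of $F$ satisfies $past_V(e')\subsetneq past_F(e')$.*

*Proof.* (a) By (M1), $e'$ occurs in $F$. It happens before no event of $X$, so every event of $X$ that conflicts with $e'$ in $F$ precedes it. If $past_F(e')\subseteq dom(X)$, then $e'$ would see the same writes and have the same direct predecessors in $F$ as in $X.e'$. This would give $X.e'\sqsubseteq F$.

So let $e$ be the last event of $F$ in $past_F(e')\setminus dom(X)$. An event $d$ with $e\to_F d\to_F e'$ would be a later member of this set, because $X$ contains the pasts of its events. Hence there is no such $d$, and $e$ is a direct predecessor of $e'$. The earlier events of the message of $e'$, and the event that posts it, all lie in $X$. Thus $e$ is a conflicting event of another message, and $(e,e')$ is a race that $X.e'$ reverses.

(b) Write $V=G.e'$, and let $d$ be a direct predecessor of $e'$ in $V$. We claim that $d\to_F e'$. This is clear if $d$ belongs to or posts the message of $e'$. Otherwise $d$ accesses the variable of the race, so in $F$ it conflicts with whichever of $e,e'$ writes. That event is outside $G$, so it is not in the past of $d$. Therefore $d$ happens before it, and the claim follows.

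Each such $d$ has the same past in $V$ as in $F$, so $past_V(e')\subseteq past_F(e')$. The inclusion is strict because $e\notin dom(V)$. ∎

**Lemma 2.** *The following hold in the final tree.*

*(a) If an insertion of $V$ stops at $D$, then $D$ admits $V$ and no node left of $D$ does.*

*(b) No node left of a tip $L$ admits $L$.*

*Proof.* (a) The insertion moves only to nodes that admit $V$. A node left of $D$ extends an older sibling of some prefix of $D$. That sibling was tested and does not admit $V$, so neither does any extension of it.

(b) We use induction on the time at which $L$ is created. Nothing is left of the root. If $L$ is created by inserting $V$, then $V\sqsubseteq L$ and (a) applies. Otherwise $Explore$ creates $L$ as the first child of a tip $L_0$. Then $L_0\sqsubseteq L$, and the same nodes are left of both. ∎

Call a node *earlier* than $E$ if its call returns before that of $E$. These are the proper descendants of $E$ and the nodes left of $E$. Theorem 2 is the case $E=\langle\rangle$ of the following statement.

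**Theorem 4.** *With exact tests and non-extendable reversals, for every node $E$, each maximal execution $W\ge E$ is equivalent to $E$ or to a maximal execution earlier than $E$.*

*Proof.* We use induction on the order in which calls return. Suppose that the statement holds for all nodes earlier than $E$, but fails for $E$ and $W$. Then $E$ is not maximal. Let $\mathcal F$ be the set of maximal executions that are nodes earlier than $E$. The induction hypothesis gives:

> (∗) If a node earlier than $E$ admits $V$, then $V\sqsubseteq F'$ for some $F'\in\mathcal F$.

*The closest execution.* Let $X$ be the longest prefix of $W$ such that $X\sqsubseteq F$ for some $F\in\mathcal F$. Since $\mathcal F$ contains a descendant of $E$, we have $E\le X$. By (M2), $X\ne W$. Let $e'$ be the event following $X$ in $W$. By (M1), $e'$ occurs in every $F\in\mathcal F$ with $X\sqsubseteq F$. Among these, choose $F$ with $|past_F(e')|$ least.

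*A closer reversal.* By Lemma 1(a), $X.e'$ is a reversal of a race of $F$. Take a longest $u$ such that $X.u.e'$ is a reversal of that race. It is non-extendable, so the algorithm calls $Insert(V,F)$ for some $V\simeq X.u.e'$.

The node $E$ admits $V$, because $E\le X$. No earlier node does. Otherwise (∗) would give $F'\in\mathcal F$ with $X\sqsubseteq V\sqsubseteq F'$, and Lemma 1(b) would give

$$past_{F'}(e')=past_V(e')\subsetneq past_F(e'),$$

contrary to the choice of $F$.

*The insertion cannot stop.* Let $D$ be the node at which this insertion stops. By Lemma 2(a), $D$ is not earlier than $E$, and $E$ is not left of $D$. Hence

$$D\le E\le X\sqsubseteq F .$$

This excludes every reason for stopping.

- Under (S1), $D$ is left of $F$. Then so is $E$, although $F$ is earlier than $E$.
- Under (S2), $F$ is left of the tip $D$ and admits it, contrary to Lemma 2(b).
- Under (S3), or after step 3, $dom(D)$ is not a proper subset of $dom(V)$. But $dom(D)\subseteq dom(X)\subsetneq dom(V)$.

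This contradiction completes the proof. ∎

*Remark (conservative tests).* Theorem 2 extends to a test that may reject wrongly, as long as it accepts $N$ only if $N$ admits $V$, and always accepts when $V\simeq N.w$ for some $w$. Two precautions are needed. Rule (S2) is used only when $N\not\sqsubseteq F$. In step 3, the branch is chosen equivalent to $V$ whenever possible, and is omitted if it begins with an existing child.

In the proof, $D$ still admits $V$, and every prefix of $E$ passes the test, so again $D\le E$. The first precaution replaces Lemma 2(b). The branch is not omitted at $D$, because $V\simeq D.w$ for some $w$, and an existing child beginning any such $w$ would have been accepted. The other cases are unchanged.

### C.2 Proof of Theorem 3

Of two distinct explored maximal executions, one, say $F$, is left of the other, $F'$. The node $F'$ is a tip, so by Lemma 2(b) $F$ does not admit $F'$. In particular, $F\not\simeq F'$. Lemma 2 uses no property of $ReverseRace$. ∎

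### C.3 Proof of Proposition 1

We use the notation of Sect. 3.1, and let the arbitrary choices produce $F_1$ first. Its only race is $(p_1,s_1)$. Up to equivalence, the only inclusion-maximal reversal is $V_1=E_0.q_0.q_1.p_0.s_1$.

The node $E_0.p_0$ does not admit $V_1$. In a continuation containing $V_1$, the write $s_1$ must precede $p_1$, since $p_1\notin dom(V_1)$. Then $p$ reads 1 and performs $p_2$ before $q$ starts. This puts $p_2$ in the past of $q_1$, although $p_2\notin dom(V_1)$.

So a new branch is added at $E_0$, and $E_0.p_0$ finishes. The next maximal execution is equivalent to $F_2=V_1.p_1.p_2$. It has two races, each with one inclusion-maximal reversal up to equivalence.

- The race $(s_1,p_1)$ gives $E_0.q_0.q_1.p_0.p_1$, which is a happens-before prefix of $F_1$.
- The race $(q_1,p_2)$ gives $E_0.p_0.s_1.p_1.p_2$.

The finished node $E_0.p_0$ admits both, so both are discarded by (S1), which here is Line 10 of Algorithm 1 in [1]. The run ends after two maximal executions, and `b` reads 0 in each. Yet `b` reads 1 in $E_0.p_0.s_1.p_1.p_2.q_0.q_1$. ∎

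Estimating the accesses of $p$ from $F_1$, as Algorithm 4 of [1] does, is no remedy. The test at $E_0.p_0$ then succeeds wrongly, and the branch to be added is $E_0.p_0.q_0.q_1.s_1$, which is not an execution.

The example also locates the gap in [1, Appendix C.1]. That argument passes from a returned reversal that *contains* the desired sequence to an insertion of the desired sequence itself. Here $V_0\sqsubseteq V_1$, but $E_0.p_0$ admits only $V_0$.
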